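# CUMULATIVE REINFORCEMENT LEARNING UNDER RISK: BALANCED ASPIRATIONS GIVE NEARLY MINIMAX REGRET

Claude

*Autonomous unpublished manuscript*

This article studies cumulative (Erev–Roth) reinforcement learning with an endogenous aspiration level, a positive floor on propensities, and no forgetting. Suppose that aspirations rise and fall at the same positive speed. Then, from bounded initial propensities, regret over $T$ periods with $K$ actions is $O(\sqrt{KT}\log^2T)$, uniformly over problems with payoffs in $[0,1]$ whose best actions have variance bounded away from zero. No decision procedure can improve on this by more than the logarithmic factor. If instead the aspiration level is fixed, or if its two speeds differ, worst-case regret in risky problems is at least of order $T/\log T$. With equal speeds, choice also converges almost surely to the optimal actions in every problem. If the optimal action is unique, mistakes obey an exact square-root law.

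## 1. INTRODUCTION

A reinforcement learner repeats actions whose payoffs exceed an aspiration level and avoids actions whose payoffs fall short of it. Experiments suggest that the aspiration level itself follows past payoffs. Does this adaptation help the learner?

Börgers and Sarin (2000) gave a largely negative answer. In the continuous time limit of their two-action model, a moving aspiration level prevents long-run optimization whenever the best action is risky. The only aspiration rule that optimizes in all problems keeps aspirations at zero forever. They pointed out that their analysis does not cover the model of Erev and Roth (1998), in which the size of behavioral adjustments is determined by the learner's own experience.

This article shows that in that model the answer is reversed. The learner holds a propensity for each action and chooses with probabilities proportional to these propensities. The difference between payoff and aspiration level is added to the propensity of the chosen action, subject to a positive floor. The aspiration level then moves toward the payoff, at speed $\beta^+$ if upward and $\beta^-$ if downward. We measure performance by *regret*, the expected payoff lost over $T$ periods relative to always choosing a best action. Payoffs are bounded, and there are three cases.

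1. If $\beta^+>\beta^-$, the learner never settles down. Regret grows linearly in every problem in which all actions are risky.
2. If $\beta^+<\beta^-$, the learner settles down too early. For every large $T$ there is a risky problem with regret at least of order $T/\log T$. The same bound holds for every fixed aspiration level.
3. If $\beta^+=\beta^->0$, which is the aspiration rule of Börgers and Sarin, regret with $K$ actions and bounded initial propensities is $O(\sqrt{KT}\log^2T)$. The bound is uniform over problems whose best actions have variance bounded away from zero, however close the expected payoffs are.

Even a fully rational decision maker cannot guarantee regret of lower order than $\sqrt{KT}$ in such problems. Thus a rule that was proposed to describe experimental subjects comes within a logarithmic factor of the best possible worst-case rate. It does not count periods or observations, and it keeps no estimate of any action's expected payoff. The rate holds for every positive floor and every common speed.

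The reason is a conservation law. When the two speeds are equal, pleasant and unpleasant surprises cancel over time. The sum of the propensities can then grow only when the floor cuts off a disappointment, which happens when the learner returns to a discarded action and finds it wanting. The sum of the propensities governs both how slowly behavior changes and how rarely discarded actions are tried. The resulting feedback lets it grow roughly like the square root of time, which is the schedule that designers of bandit algorithms impose by hand.

For equal speeds we also prove almost sure convergence to the optimal actions, an exact law for the number of mistakes when the optimum is unique, a regret bound for problems that occasionally change, and an approximate no-regret property in games when the floor is high. All results concern the stochastic process itself, without a continuous time approximation.

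Section 2 presents the model and Section 3 its basic dynamics. Section 4 contains the main results. Section 5 discusses related literature, and Section 6 treats changing problems and games. Most proofs are in the Appendix.

## 2. THE MODEL

DEFINITION 1. A *decision problem* $\mathcal D$ consists of actions $1,\dots,K$, where $K\ge2$, and a payoff distribution on $[0,1]$ for each action. The means $m_1,\dots,m_K$ are not all equal.

We write $X_j$ for a payoff drawn from action $j$, different draws being independent. The *gap* of action $j$ is $g_j=\max_km_k-m_j$, and $S^*=\{j:g_j=0\}$ is the set of optimal actions.

In period $n=0,1,\dots$ the learner has an aspiration level $a_n\in[0,1]$ and propensities $q_n(j)\ge\nu$. The *floor* $\nu>0$ is fixed. Put $Q_n=\sum_jq_n(j)$. The learner chooses action $s_n=j$ with probability $p_n(j)=q_n(j)/Q_n$ and observes only its payoff $\pi_n$, a fresh draw. We call $\delta_n=\pi_n-a_n$ the *surprise*. Propensities of unchosen actions do not change, and

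$$q_{n+1}(s_n)=\max\{\nu,\;q_n(s_n)+\delta_n\},\tag{1}$$

$$a_{n+1}=\begin{cases}a_n+\beta^+\delta_n&\text{if }\delta_n\ge0,\\ a_n+\beta^-\delta_n&\text{if }\delta_n<0.\end{cases}\tag{2}$$

This is the adjustable reference point version of Erev and Roth's model, as used by Bereby-Meyer and Erev (1998), without forgetting or experimentation parameters.

DEFINITION 2. An *aspiration formation rule* is a triple $(a_0,\beta^+,\beta^-)\in[0,1]^3$. It is *balanced* if $\beta^+=\beta^->0$.

DEFINITION 3. The expected loss in period $n$ is $r_n=\sum_jp_n(j)g_j$. *Regret* is $\mathrm{Reg}_T=E\sum_{n<T}r_n$.

DEFINITION 4. The *dispersion* $\sigma(\mathcal D)$ is given by

$$\sigma(\mathcal D)^2=\min_{j\in S^*,\,k\notin S^*}E(X_j-X_k)^2=\min_{j\in S^*,\,k\notin S^*}\big(\operatorname{Var}X_j+\operatorname{Var}X_k+g_k^2\big).$$

Every decision problem has positive dispersion. Dispersion is at least $\sigma$ if all optimal actions have variance at least $\sigma^2$, or if all inferior actions do. In these cases the gaps may be arbitrarily small.

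## 3. THE BASIC DYNAMICS

3.1. *Expected Motion.* Let $E_n$ denote expectation given the history before period $n$. The letters $c$ and $C$ denote positive constants that may change from line to line. In this section they depend only on the floor and the speeds.

Define the *top-up* $\ell_n=\max\{0,\nu-q_n(s_n)-\delta_n\}$. The chosen propensity changes by $d_n=\delta_n+\ell_n$. We have $0\le\ell_n\le1$ and $|d_n|\le1$, and a top-up requires $q_n(s_n)<\nu+1$. Hence

$$\delta_n^2\le2(d_n^2+\ell_n),\qquad E_n\ell_n\le K(\nu+1)/Q_n.\tag{3}$$

In one period each propensity changes by a factor between $\nu/(\nu+1)$ and $(\nu+1)/\nu$. So $Q_n$, $r_n$, and all choice probabilities change by bounded factors. We use this fact throughout.

Let $x_n$ be the probability of a set $B$ of actions. Then

$$x_{n+1}-x_n=d_n(\mathbf 1\{s_n\in B\}-x_n)/Q_{n+1},\tag{4}$$

and so $E_n(x_{n+1}-x_n)^2\le Cx_n(1-x_n)/Q_n^2$. For any bounded random variable $U$,

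$$E_n[U(\mathbf 1\{s_n\in B\}-x_n)]=\sum_{j\in B,\,k\notin B}p_n(j)p_n(k)\big(E_n[U\mid s_n=j]-E_n[U\mid s_n=k]\big).$$

Since $d_n/Q_{n+1}=(\delta_n+\ell_n)/Q_n-d_n^2/(Q_nQ_{n+1})$, we obtain

$$E_n[x_{n+1}-x_n]=\sum_{j\in B,\,k\notin B}p_n(j)p_n(k)\Big(\frac{m_j-m_k}{Q_n}+\varepsilon_{jk}\Big)+\frac{E_n[\ell_n(\mathbf 1\{s_n\in B\}-x_n)]}{Q_n},\tag{5}$$

where $|\varepsilon_{jk}|\le C/Q_n^2$.

The leading term is the replicator dynamics with step size $1/Q_n$. The last term favors actions near the floor, whatever their merit. It is the counterpart of the probability-matching force of Börgers and Sarin. In their model every disappointment feeds that force, whereas here only disappointments that reach the floor do.

3.2. *A Conservation Law.* Put $\beta=(\beta^++\beta^-)/2$ and $\gamma=(\beta^+-\beta^-)/2$, so that $a_{n+1}-a_n=\beta\delta_n+\gamma|\delta_n|$. If $\beta>0$, summation gives

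$$\sum_{t<n}\delta_t=\frac{a_n-a_0}{\beta}-\frac\gamma\beta\sum_{t<n}|\delta_t|.\tag{6}$$

For a balanced rule the last term vanishes. Define the nondecreasing sequence $Z_n=Q_0+1/\beta+\sum_{t<n}\ell_t$. As $Q_n=Q_0+\sum_{t<n}(\delta_t+\ell_t)\ge2\nu$, a balanced rule satisfies

$$Z_n-2/\beta\le Q_n\le Z_n\le CQ_n.\tag{7}$$

By (3), $E_n[Z_{n+1}^2-Z_n^2]\le(2Z_n+1)E_n\ell_n\le CK$. Therefore

$$EZ_n^2\le Z_0^2+CKn.\tag{8}$$

Relations (6)–(8) do not depend on how payoffs in $[0,1]$ are generated.

## 4. OPTIMIZATION AND ITS SPEED

4.1. *Balanced Aspirations.* Our main result is the following.

PROPOSITION 1. *For all $\beta\in(0,1]$, $\nu>0$, and $\sigma>0$ there is a constant $C$ with the following property. Under a balanced rule with speed $\beta$ and floor $\nu$, in every decision problem with $\sigma(\mathcal D)\ge\sigma$, from every initial state, and for every $T\ge2$,*

$$\mathrm{Reg}_T\le C\big(Q_0+\sqrt{KT}\big)\log^2(Q_0+T).$$

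For comparison, when $T\ge K$ every decision procedure has regret at least $c\sqrt{KT}$ in some problem in which $K-1$ actions pay 0 or 1 with equal probability and one action is slightly better (Auer et al., 2002, proof of Theorem 5.1). These problems have dispersion at least $1/2$.

The proof divides time into stages during which $Z_n$ doubles. We show that a stage with $Z_n$ of order $R$ costs at most $CR\log^2R$, and (8) does the rest. The difficulty is that chance can drive the best action to the floor, repeatedly, and a small payoff advantage would take too long to bring it back. What brings it back is noise, because at the floor good luck is retained and bad luck is cut off. Once the action's propensity is large relative to the inverse of its advantage, the replicator force takes over.

The next result describes individual learning paths and needs no bound on dispersion. Suppose that the optimal action is unique. Let $\hat a=\beta\sum_{i\ge0}(1-\beta)^iY_i$, where the $Y_i$ are independent payoffs of that action. For an inferior action $j$, let $\xi_1,\xi_2,\dots$ be independent copies of $X_j-\hat a$. Their mean is $-g_j$. Define

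$$W_j=\nu+\max_{k\ge0}(\xi_1+\dots+\xi_k),\qquad H_j=\frac1{E[1/W_j]},\qquad\Gamma=\sum_{j\notin S^*}g_jH_j.$$

Let $N_n(j)$ be the number of times that $j$ is chosen before period $n$.

PROPOSITION 2. *Consider a balanced rule, any decision problem, and any initial state.*

(*i*) *Almost surely, $p_n(S^*)\to1$.*

(*ii*) *If the optimal action is unique, then almost surely, for each inferior action $j$,*

$$N_n(j)\sim H_j\sqrt{2n/\Gamma}\qquad\text{and}\qquad\sum_kg_kN_n(k)\sim Q_n\sim\sqrt{2\Gamma n}.$$

Part (ii) is a power law of practice whose exponent does not depend on the payoffs. It also shows that the sum of the propensities is asymptotically equal to the cumulative cost of the learner's mistakes, a quantity that the learner never observes.

4.2. *Necessity.* No other aspiration formation rule comes close.

PROPOSITION 3. *Fix $K\ge2$, the floor, the initial propensities, and a rule that is not balanced.*

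(*i*) *If $\beta^+>\beta^-$, then $\liminf_T\mathrm{Reg}_T/T>0$ in every decision problem in which all actions have positive variance.*

(*ii*) *In all cases there is a $c>0$ such that, for every large $T$, some problem with two payoff values, all variances at least $1/100$, and dispersion at least $1/6$ has $\mathrm{Reg}_T\ge cT/\log T$.*

Equation (6) explains why. If aspirations rise faster than they fall, propensity drains away at a constant rate, and the floor must keep replacing it. If they fall faster, propensity accumulates linearly. Step sizes are then of order $1/n$, and in $T$ periods the replicator force cannot resolve gaps much below $1/\log T$. A fixed aspiration level suffers one fate or the other, depending on the level of payoffs.

Together with the lower bound of Auer et al., Propositions 1 and 3 give a complete classification.

COROLLARY 1. *Fix $K\ge2$, the floor, the initial propensities, and $\sigma\in(0,1/6]$. Let $\overline{\mathrm{Reg}}_T$ be the supremum of regret over problems with dispersion at least $\sigma$. Then*

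$$\lim_{T\to\infty}\frac{\log\overline{\mathrm{Reg}}_T}{\log T}=\begin{cases}1/2&\text{if the aspiration formation rule is balanced,}\\1&\text{otherwise.}\end{cases}$$

## 5. RELATED LITERATURE

Analytical work on cumulative reinforcement has concentrated on positive reinforcement, that is, on a fixed and low aspiration level. Rustichini (1999), Laslier et al. (2001), Beggs (2005), and Hopkins and Posch (2005) study that case, in which the learner eventually optimizes in decision problems. Proposition 3 shows how slow this can be. Moving reference points were studied experimentally by Bereby-Meyer and Erev (1998) and Erev et al. (1999). We know of no earlier convergence theorem or regret bound for the rule (1)–(2) with a moving aspiration level.

Gilboa and Schmeidler (1996) obtain long-run optimization with endogenous aspirations. Their decision maker maximizes over records of past performance and relies on high or occasionally raised aspirations. DellaVigna and LiCalzi (2001) and Beggs (2022) ask which preferences emerge when reference points adapt.

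The closest regret result that we know of is that of Gadat et al. (2018), who build on Lamberton and Pagès (2008). They obtain a uniform square-root bound for a two-action reward–penalty scheme whose step sizes and penalties decline on an exogenous schedule. In our model the corresponding schedule is produced by the aspiration level.

Denisov and Walton (2020) obtain polylogarithmic regret, with problem-dependent constants, for a rule whose step sizes depend on its current choice probabilities. Lattimore (2026) bounds the regret of softmax policy gradient when its learning rate is small relative to the gaps. He too applies a Lyapunov function to the weight of the optimal actions. Algorithms designed for the purpose attain $O(\sqrt{KT})$ with neither logarithms nor a dispersion condition (Audibert and Bubeck, 2009), and we do not improve on them.

## 6. EXTENSIONS

Proposition 1 holds from every initial state, and (8) limits the inertia that the learner can acquire. The learner therefore adapts to change without any forgetting parameter.

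COROLLARY 2. *Let the first $T\ge2$ periods be divided at fixed dates, unknown to the learner, into $M$ intervals. Let each interval have its own decision problem, with $K$ actions and dispersion at least $\sigma$. Under a balanced rule, regret relative to the best action of each interval is at most $CM(Q_0+\sqrt{KT})\log^2(Q_0+T)$, where $C$ depends only on $\beta$, $\nu$, and $\sigma$.*

To see this, apply Proposition 1 at the start $t$ of each interval, and use $Q_t\le Q_0+T$ and $EQ_t\le Q_0+C\sqrt{KT}$.

In a game, payoffs may respond to the learner's past behavior. Let $u_n\in[0,1]^K$ be the payoff vector of period $n$, so that $\pi_n=u_n(s_n)$. It may depend on the past in any way but, given the past, is independent of $s_n$.

PROPOSITION 4. *Under a balanced rule, almost surely, for every action $j$,*

$$\limsup_{T\to\infty}\frac1T\sum_{n<T}\big(u_n(j)-\pi_n\big)\le\frac3{\beta\nu}.$$

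The bound is informative when the floor is large relative to a single reinforcement. If all players of a finite game use the rule, the empirical distribution of play approaches the set of $3/(\beta\nu)$-coarse correlated equilibria.

Two questions remain open. We have not determined the smallest possible logarithmic factor in Proposition 1. Also, our constant grows quickly as $\sigma\to0$. We do not know whether the bound is uniform over problems in which an optimal and an inferior action are both nearly riskless and nearly tied.

## APPENDIX

PROOF OF PROPOSITION 1. Constants depend only on $\beta$, $\nu$, and $\sigma$. We write $u\asymp v$ if $cv\le u\le Cv$. Put $y_n=p_n(S^*)$, $I_n=\mathbf 1\{s_n\in S^*\}$, and $b_n=E_n[\ell_n+\ell_{n+1}]$.

For $R$ a power of two, *stage $R$* is the interval of periods with $R\le Z_n<2R$. We write $\sum_{(R)}$ for a sum over this stage. Estimates for a stage are conditional on the history at its start. Steps 3 and 4 determine constants $\lambda$ and $A\ge1$. Let $R_0$ be the smallest power of two above $\max\{4,4/\nu,\lambda,2A\}$. We consider stages $R\ge R_0$ and put $\Lambda=3\log R$.

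Let $n$ belong to stage $R$ and let $t\in\{n,n+1,n+2\}$. By (7), $cR\le Q_t\le4R$. Hence $y_t$ lies in

$$J=[\nu/(4R),\,1-\nu/(4R)]\subset[R^{-2},1-R^{-2}].$$

Call $z$ *nearby* if it lies in the interval spanned by $y_n,y_{n+1},y_{n+2}$. Nearby points satisfy $|z-y_n|\le C/R$, $z\asymp y_n$, and $1-z\asymp1-y_n$. From (5),

$$E_t[y_{t+1}-y_t]\ge\frac{y_tr_t+E_t[\ell_tI_t]-y_tE_t\ell_t}{Q_t}-\frac{Cy_t(1-y_t)}{R^2}.\tag{A.1}$$

The top-ups in the stage sum to at most $R+1$, so

$$E\textstyle\sum_{(R)}b_n\le CR.\tag{A.2}$$

STEP 1. *The expected time until $Z_n\ge R_0$ is at most $C$.*

Take $j\in S^*$ and $k\notin S^*$, and put $\eta=\sigma^2/4$. Since $m_j>m_k$, we have $E(X_j-X_k)^+\ge\frac12E|X_j-X_k|\ge2\eta$. Thus

$$\int_0^1P(X_k\le v)P(X_j>v+\eta)\,dv=E(X_j-X_k-\eta)^+\ge\eta.$$

So for some $v$ both probabilities are at least $\eta$. Choose $M$ with $(1-\beta)^M\le\eta/2$. A *block* consists of $M$ choices of $j$ with payoffs above $v+\eta$, followed by one choice of $k$ with payoff at most $v$. Before this last choice the aspiration level is at least $v+\eta/2$, so its surprise is at most $-\eta/2$.

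Start from any state with $Z_n<R_0$. Then $q_n(k)\le R_0$, so $N=\lceil4R_0/\eta\rceil$ consecutive blocks force top-ups totaling at least $R_0$. As long as $Z_t<R_0$, each required outcome has conditional probability at least $\eta\nu/R_0$. Hence $R_0$ is reached within $N(M+1)$ periods with probability at least $(\eta\nu/R_0)^{N(M+1)}$. Repeating the argument proves the claim.

STEP 2. *Surprises cannot be small in two successive periods:*

$$E_n\sum_{t=n}^{n+1}\delta_t^2I_t\ge cy_n(1-y_n),\qquad E_n\sum_{t=n}^{n+1}\delta_t^2(1-I_t)\ge cy_n(1-y_n).\tag{A.3}$$

Let $X$ be an independent draw from action $j$. By (2),

$$\beta(\pi_n-X)=(a_{n+1}-X)-(1-\beta)(a_n-X).$$

Since $p_{n+1}(j)\ge cp_n(j)$,

$$E_n\sum_{t=n}^{n+1}\delta_t^2\mathbf 1\{s_t=j\}\ge cp_n(j)E_n[(X-a_n)^2+(X-a_{n+1})^2]\ge cp_n(j)E_n(\pi_n-X)^2.$$

The last expectation is at least $\sigma^2(1-y_n)$ if $j\in S^*$, and at least $\sigma^2y_n$ otherwise. Summing over $j\in S^*$ and over $j\notin S^*$ gives (A.3).

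STEP 3. *The expected length of stage $R$ is at most $CR^2\Lambda$.*

Define $F$ on $J$, up to a constant, by

$$F'(y)=e^{\lambda y}\Big(\Lambda+\log\frac y{1-y}\Big),\qquad\text{so that}\qquad F''(y)=\lambda F'(y)+\frac{e^{\lambda y}}{y(1-y)}.$$

The factor in parentheses lies in $[1,2\Lambda]$. Fix $n$ in the stage and write $y=y_n$. Since $R\ge\lambda$, nearby points satisfy $F'(z)\asymp F'(y)$ and $F''(z)\asymp F''(y)$, with constants independent of $\lambda$. By (3) and (4), for $t=n,n+1$,

$$R^2(y_{t+1}-y_t)^2\ge c\delta_t^2[I_t(1-y)^2+(1-I_t)y^2]-C\ell_t.$$

Apply Taylor's formula in both periods, and use (A.1) and (A.3). This gives

$$E_n[F(y_{n+2})-F(y_n)]\ge\big(c_1F''(y)-C_1F'(y)\big)\frac{y(1-y)}{R^2}-C\Big(F'(y)+\frac{F''(y)}R\Big)\frac{b_n}R,$$

where $c_1$ and $C_1$ do not depend on $\lambda$. Set $\lambda=C_1/c_1$. On $J$ we have $F'\le C\Lambda$ and $F''\le C(\Lambda+R)$. So the right-hand side is at least $c_1/R^2-C\Lambda b_n/R$.

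Sum over the periods of the stage up to a finite horizon. The increments of $F$ telescope to at most twice its range on $J$, which is at most $C\Lambda$. Taking expectations, using (A.2), and letting the horizon grow proves the claim. Sums of bounded terms over a stage are therefore integrable.

STEP 4. *For each $\theta\in[A/R,1]$ there is a function $\Phi$ on $J$, with range at most $C\Lambda$, such that for $n$ in stage $R$,*

$$r_n\ge\theta/4\quad\Longrightarrow\quad E_n[\Phi(y_{n+2})-\Phi(y_n)]\ge(c\theta-C\Lambda b_n)/R.\tag{A.4}$$

Put $h=A/(\theta R)\in[A/R,1]$ and

$$\Phi'(y)=\begin{cases}\big(\Lambda+1+\log(y/h)\big)/h&\text{if }y\le h,\\ \Lambda h/y^2+1/y&\text{if }y\ge h.\end{cases}$$

This derivative is continuous and positive on $J$. It satisfies $y\Phi'(y)\le\Lambda+1$, and $\Phi'(y)\ge1/h$ for $y\le h$. The range of $\Phi$ is at most $2\Lambda+1+\log(1/h)\le C\Lambda$.

Until $A$ is fixed, constants in this step do not depend on it. Let $r_n\ge\theta/4$, so that $r_{n+1}\ge c\theta$. Write $y=y_n$ and let $t\in\{n,n+1\}$. Since $1/R\le\theta/A$, for large $A$ the last term of (A.1) is absorbed by the term $y_tr_t/Q_t$. Hence

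$$\Phi'(y_t)E_t[y_{t+1}-y_t]\ge\frac{c\Phi'(y_t)}R\big(\theta y+E_t[\ell_tI_t]\big)-\frac{C\Lambda}RE_t\ell_t.\tag{A.5}$$

For large $A$, nearby points also satisfy $|z-y|\le C/R\le h/4$.

*Case 1: $y\ge h/2$.* On $z\ge h/4$ we have $\Phi'(z)\asymp\Lambda h/z^2+1/z$ and, almost everywhere, $\Phi''(z)\ge-2\Phi'(z)/z$. Thus $\Phi'(z)\asymp\Phi'(y)$ at nearby points. Since $E_t(y_{t+1}-y_t)^2\le Cy/R^2$, the expected Taylor remainder is at least

$$-\frac{C\Phi'(y)}{R^2}\ge-\frac{2C}A\cdot\frac{\theta y\Phi'(y)}R.$$

Fix $A$ so large that this loses at most half of the term containing $\theta y$ in (A.5). As $y\Phi'(y)\ge1/2$, (A.4) follows.

*Case 2: $y<h/2$.* Nearby points satisfy $z\le3h/4$, and hence $\Phi''(z)=1/(hz)\ge c/(hy)$. By (4), the Taylor remainder is at least $cd_t^2I_t/(hyR^2)$. Since $yR\ge\nu/4$, we also have $\Phi'(y_t)/R\ge c/(hyR^2)$. Combining these bounds with (A.5), (3), and (A.3) gives

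$$E_n[\Phi(y_{n+2})-\Phi(y_n)]+\frac{C\Lambda b_n}R\ge\frac c{hyR^2}E_n\sum_{t=n}^{n+1}(d_t^2+\ell_t)I_t\ge\frac c{hR^2}=\frac{c\theta}{AR}.$$

This proves (A.4).

STEP 5. *The cost of a stage satisfies*

$$E\textstyle\sum_{(R)}r_n\le CR\Lambda^2.\tag{A.6}$$

Let $x_n(\theta)$ be the probability of the actions with $g_j>\theta$, so that $r_n=\int_0^1x_n(\theta)\,d\theta$. Apply (5) to this set. In the stage, $Q_n\le2R$ and $|\varepsilon_{jk}|\le C_2/R^2$. If $g_j-g_k>4C_2/R$, the error $\varepsilon_{jk}$ is at most $(g_j-g_k)/(4R)$. Define

$$e_n(\theta)=\frac{C_2}{R^2}\sum_{j,k}p_n(j)p_n(k)\,\mathbf 1\{g_k\le\theta<g_j\le g_k+4C_2/R\}.$$

Keeping in the remaining negative term only the pairs with $g_j>2\theta$, we obtain

$$E_n[x_{n+1}(\theta)-x_n(\theta)]\le-\frac\theta{4R}x_n(2\theta)\big(1-x_n(\theta)\big)+e_n(\theta)+\frac{Cb_n}R.\tag{A.7}$$

Put $e(\theta)=E\sum_{(R)}e_n(\theta)$. Since $\int_0^1e_n(\theta)\,d\theta\le C/R^3$, Step 3 gives

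$$\int_0^1e(\theta)\,d\theta\le C\Lambda/R.\tag{A.8}$$

Fix $\theta\in[A/R,1/2]$. Summing (A.7) over the stage and using (A.2) yields

$$E\textstyle\sum_{(R)}x_n(2\theta)\big(1-x_n(\theta)\big)\le CR\big(1+e(\theta)\big)/\theta.\tag{A.9}$$

We next count the periods with $x_n(\theta)>1/2$. An *episode* begins at such a period if none is in progress. It ends just before the next period with $x_n(\theta)\le1/4$, or with the stage. Whether period $n$ lies in an episode is determined by the history before $n$.

Let $U$ be the number of episodes. Between consecutive episodes $x_n(\theta)$ rises by at least $1/4$. So its increments over the periods of the stage outside episodes sum to at least $(U-1)/4-2$. By (A.7) and (A.2), this sum has expectation at most $e(\theta)+C$. Hence $EU\le C(1+e(\theta))$.

During an episode $r_n\ge\theta x_n(\theta)\ge\theta/4$, so (A.4) applies. Over each episode the increments $\Phi(y_{n+2})-\Phi(y_n)$ sum to at most $C\Lambda$. With (A.2), it follows that

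$$E\textstyle\sum_{(R)}\mathbf 1\{x_n(\theta)>1/2\}\le CR\Lambda\big(1+e(\theta)\big)/\theta.\tag{A.10}$$

Now

$$x_n(2\theta)\le\mathbf 1\{x_n(\theta)>1/2\}+2x_n(2\theta)\big(1-x_n(\theta)\big),\qquad r_n\le\frac{2A}R+2\int_{A/R}^{1/2}x_n(2\theta)\,d\theta.$$

Step 3 and (A.8)–(A.10) therefore give

$$E\sum\nolimits_{(R)}r_n\le CR\Lambda+CR\Lambda\int_{A/R}^{1/2}\frac{1+e(\theta)}\theta\,d\theta\le CR\Lambda^2.$$

STEP 6. A stage contributes to $\mathrm{Reg}_T$ only if it starts before period $T$. This event is known at the start of the stage, and it implies $R\le Z_T\le Q_0+1/\beta+T$. The powers of two up to $Z_T$ sum to at most $2Z_T$. By Step 1 and (A.6),

$$\mathrm{Reg}_T\le C+C\log^2(Q_0+T)\,EZ_T.$$

By (8), $EZ_T\le Q_0+C\sqrt{KT}$. □

PROOF OF PROPOSITION 2. Constants may now depend on the problem and the initial state. The preceding proof applies with $\sigma=\sigma(\mathcal D)$. By its Steps 1 and 3, $Z_n\to\infty$ almost surely.

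(i) Put $x_n=1-y_n$. Since $x_n\le Cr_n$, Step 1 and (A.6) give $E\sum_nx_n/Z_n^2<\infty$. By (3)–(5) and (7),

$$E_nx_{n+1}^2\le x_n^2+Cx_n/Z_n^2.$$

Thus $x_n^2-C\sum_{t<n}x_t/Z_t^2$ is an $L^1$-bounded supermartingale, and $x_n$ converges almost surely.

On the event $\sum_nZ_n^{-2}<\infty$, (3) gives $\sum_nE_n\ell_n/Z_n<\infty$. Then $\sum_n\ell_n/Z_n<\infty$ almost surely, so $\log Z_n$ stays bounded. This event therefore has probability zero. Since $\sum_nx_n/Z_n^2$ is finite, the limit of $x_n$ must be zero.

(ii) We use the strong law for martingales in the following form. If the conditional variances of a martingale's first $n$ increments sum to at most $CB_n$, where $B_n\to\infty$, then the martingale is almost surely $o(B_n)$.

Fix an inferior action $j$. Put $V_n=\sum_{t<n}1/Q_t$ and $\Pi_n=\sum_{t<n}p_t(j)\ge\nu V_n$. Both diverge, because $Q_t\le Q_0+t$. The strong law gives $N_n(j)\sim\Pi_n$. Let $w_i$ be the propensity of $j$ just before its $i$th use, and let $\zeta_i$ be the surprise on that use.

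STEP 1. Let $\phi(w,\zeta)$ be bounded, measurable, and Lipschitz in $\zeta$ uniformly in $w$. Put $\bar\phi(w)=E\phi(w,X_j-\hat a)$. We claim that almost surely

$$\sum_{i\le N}\big(\phi(w_i,\zeta_i)-\bar\phi(w_i)\big)=o(N).\tag{A.11}$$

Let $\chi(w,a)=E\phi(w,X_j-a)-\bar\phi(w)$. Define an operator by $\mathcal P\chi(w,a)=E\chi(w,(1-\beta)a+\beta Y_0)$. The law of $\hat a$ is invariant under this update of $a$, which contracts distances by the factor $1-\beta$. Since $E\chi(w,\hat a)=0$, we have $|\mathcal P^k\chi|\le C(1-\beta)^k$. So $\psi=\sum_{k\ge0}\mathcal P^k\chi$ is bounded, and $\psi-\mathcal P\psi=\chi$.

Put $G_t=p_t(j)\psi(q_t(j),a_t)$. Always $|G_{t+1}|\le Cp_t(j)$. If the optimal action is chosen, then $q_t(j)$ is unchanged and $p_t(j)$ changes by a factor $1+O(1/Q_t)$. Since $y_t\to1$ and $Q_t\to\infty$,

$$G_t-E_tG_{t+1}=p_t(j)\big(\chi(q_t(j),a_t)+o(1)\big).$$

The left-hand sides sum to a bounded term plus a martingale with increments of size at most $Cp_t(j)$. Hence $\sum_{t<n}p_t(j)\chi(q_t(j),a_t)=o(\Pi_n)$. This is the compensator of the sum in (A.11) with $N=N_n(j)$. A further use of the strong law proves the claim.

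STEP 2. Let $\mathcal Lf(w)=Ef(\max\{\nu,w+X_j-\hat a\})$. For Lipschitz $f$, apply (A.11) to $\phi(w,\zeta)=f(\max\{\nu,w+\zeta\})-f(w)$. This gives

$$f(w_{N+1})-f(w_1)=\sum_{i\le N}(\mathcal Lf-f)(w_i)+o(N).\tag{A.12}$$

Take $f(w)=\sqrt{w^2+M^2}$ for a positive integer $M$. Then $f''\le1/M$, and $f'\le(\nu+1)/M$ wherever the floor can bind. Hence $\mathcal Lf-f\le-g_jf'+(\nu+2)/M$. As $f'\ge1/2$ on $[M,\infty)$,

$$\frac{w_{N+1}}N+\frac{g_j}{2N}\,\#\{i\le N:w_i\ge M\}\le\frac{\nu+2}M+o(1).$$

Since $M$ is arbitrary, $w_N=o(N)$ and the empirical distributions of the $w_i$ are tight.

Apply (A.12) to $\sin(\omega w)$ and $\cos(\omega w)$ for all rational $\omega$. It shows that every limit point of these distributions is invariant under $\mathcal L$. A random walk with negative mean increments, truncated at zero, has a unique invariant law, namely that of the maximum of the untruncated walk started at zero (Lindley, 1952). So the empirical distributions converge to the law of $W_j$. In particular, $N^{-1}\sum_{i\le N}1/w_i\to1/H_j$.

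STEP 3. The sum $\sum_{t<n}\mathbf 1\{s_t=j\}/q_t(j)$ has compensator $V_n$, and by the strong law it is asymptotic to $V_n$. Hence $N_n(j)\sim H_jV_n$.

The top-ups in the first $N$ uses of $j$ total $w_{N+1}-w_1-\sum_{i\le N}\zeta_i$. By (A.11) with $\phi(w,\zeta)=\zeta$, this is $g_jN+o(N)$. The optimal action receives finitely many top-ups, because its propensity diverges. Thus

$$Q_n\sim Z_n\sim\sum_kg_kN_n(k)\sim\Gamma V_n.$$

Finally, $V_{n+1}^2-V_n^2=2V_n/Q_n+Q_n^{-2}\to2/\Gamma$, so $V_n\sim\sqrt{2n/\Gamma}$. □

PROOF OF PROPOSITION 3. Constants may depend on the data fixed in the proposition and, in part (i), on the problem.

(i) We have $E_n|\delta_n|\ge E_n\delta_n^2\ge\min_j\operatorname{Var}X_j>0$. Since $\gamma>0$, (6) gives $E\sum_{n<T}\delta_n\le C-cT$. Because $Q_T>0$, it follows that $E\sum_{n<T}\ell_n\ge cT-C$. For an inferior action $j$, (3) gives $r_n\ge g_j\nu/Q_n\ge cE_n\ell_n$. Hence $\mathrm{Reg}_T\ge cT-C$.

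(ii) Put $v=0$ if the aspiration level is fixed at some $a_0>1/2$, and $v=3/4$ otherwise. For $0<|\varepsilon|\le1/4$, let $\mathcal D_\varepsilon$ be the problem in which every action pays $v$ or $v+1/4$. Action 1 pays the higher amount with probability $1/2+\varepsilon$, and every other action does so with probability $1/2$. Then $\sigma(\mathcal D_\varepsilon)^2=1/32$, all variances are at least $3/256$, and $E_n|\delta_n|\ge1/16$.

If $\beta^+>\beta^-$, apply part (i) to $\mathcal D_{1/4}$. If the aspiration level is fixed above $1/2$, then $\delta_n\le-1/4$, and the same argument gives linear regret.

In the remaining cases, either $\beta^+<\beta^-$ or the aspiration level is fixed at some $a_0\le1/2$. By (6) in the first case, and because $\delta_n>0$ in the second,

$$Q_n\ge\max\Big\{2\nu,\;c\sum_{t<n}|\delta_t|-C\Big\}.$$

By Azuma's inequality, the sum is below $n/32$ with probability at most $e^{-cn}$. Hence $EQ_n^{-2}\le C/n^2$ and $EQ_n^{-1}\le C/n$, uniformly in $\varepsilon$.

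Let $\mu_n(\varepsilon)$ be the expectation of $p_n(1)$ in $\mathcal D_\varepsilon$. By (3) and (5),

$$|\mu_{n+1}(\varepsilon)-\mu_n(\varepsilon)|\le C|\varepsilon|/n+C/n^2.$$

For $\varepsilon>0$, the processes in $\mathcal D_\varepsilon$ and $\mathcal D_{-\varepsilon}$ can be coupled to agree for $n_0$ periods with probability at least $1-2\varepsilon n_0$. So for all $n\le T$,

$$|\mu_n(\varepsilon)-\mu_n(-\varepsilon)|\le2\varepsilon n_0+C\varepsilon\log T+C/n_0.$$

Choose a large constant $n_0$, and then $\varepsilon=c_0/\log T$ with $c_0$ small, so that the right-hand side is at most $1/2$. The regrets in the two problems sum to

$$\frac\varepsilon4\sum_{n<T}\big(1-\mu_n(\varepsilon)+\mu_n(-\varepsilon)\big)\ge\frac{\varepsilon T}8.$$

One of them is therefore at least $c_0T/(16\log T)$. □

PROOF OF PROPOSITION 4. Put $f_n=\log(q_n(j)/\nu)\ge0$. If $j$ is chosen, the inequality $\log(1+z)\ge z/(1+z)$ gives

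$$q_n(j)(f_{n+1}-f_n)\ge d_n-d_n^2/q_{n+1}(j)\ge\delta_n-1/\nu.$$

Hence, in every period,

$$Q_n(f_{n+1}-f_n)\ge\frac{\mathbf 1\{s_n=j\}}{p_n(j)}\big(u_n(j)-a_n-1/\nu\big).$$

Given the past and $u_n$, the right-hand side has mean $u_n(j)-a_n-1/\nu$ and variance at most $CQ_n$. By (7) and (8), $\sum_{n\ge1}EQ_n/n^2<\infty$. The martingale convergence theorem, Kronecker's lemma, and (6) show that the right-hand sides for $n<T$ almost surely sum to

$$\sum_{n<T}\big(u_n(j)-\pi_n\big)-T/\nu+o(T).$$

On the left, $|Q_n-Z_n|\le2/\beta$ and $|f_{n+1}-f_n|\le1/\nu$. Since $Z_n$ is nondecreasing and $f_n\ge0$, summation by parts gives

$$\sum_{n<T}Q_n(f_{n+1}-f_n)\le Z_T\log(Z_T/\nu)+\frac{2T}{\beta\nu}.$$

By (8), Markov's inequality, and the Borel–Cantelli lemma along powers of two, $Z_T=O(T^{3/4})$ almost surely. The result follows because $1/\nu+2/(\beta\nu)\le3/(\beta\nu)$. □
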